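# Dantzig–Wolfe Decomposition with Adversarial Approximate Block Solvers: Nearly Tight Call Bounds in Two Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many block-solver calls a randomized decomposition algorithm needs for a packing problem with $k$ blocks and $m$ shared resources. The solver minimizes linear functions within a factor $\sigma$, and may choose its answers adversarially, using the earlier calls. The algorithm must combine the answers into a solution within a factor $(1+\epsilon)\sigma$ of optimal. Only calls are counted.

For every fixed $\sigma>1$ we determine this number, up to polylogarithmic factors, in two regimes. It is $km^{2/3}$ when $k\ge m^{13/3}$ and $\epsilon\le(1-1/\sigma)/(km^2)$. It is $k+m/\epsilon$ when $k\ge m$ and $\epsilon\ge m^{3/4}(\ln k)^{1/4}/k$. The upper bounds also hold for exact solvers; the lower bounds are proved only for $\sigma>1$.

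## 1 Introduction

In the *min-max resource sharing problem*, each of $k$ blocks chooses a vector of loads on $m$ resources from its own convex set, and the largest total load is to be minimized. The maximum concurrent flow problem is the best-known example: the blocks are commodities and the resources are edges.

The block sets are usually too large to write down. A decomposition algorithm therefore sets prices on the resources and asks a *block solver* for a cheapest vector. For flows this is a shortest path computation. With delay restrictions on the paths, or with Steiner trees in place of paths, the block problem is NP-hard and is solved only within some factor $\sigma$. The basic question is how many calls are needed.

The flow deviation method [FGK71] is an early algorithm of this kind. Shahrokhi and Matula [SM90] gave the first fully polynomial bound for concurrent flow. Bienstock and Raskina [BR00] later proved that flow deviation needs $O(\epsilon^{-2}m^3k+m^3k\log m)$ minimum-cost flow calls. They conjectured that a refinement could use shortest paths alone, with no dependence on the width.

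To our knowledge, the best width-independent bounds for general blocks are the following two. Here $\tilde O$ hides powers of $\log(km/\epsilon)$.

- Potential function methods [GK96], [GK98], [F00], [JZ08] led to $\tilde O((k+m)\epsilon^{-2})$ calls, also for approximate solvers [MRV11].
- Cutting-plane methods [V96], used with approximate separation as in [CV02], need $\tilde O(km)$ calls. For exact solvers this improves when each block involves few resources [DJLPY22].

A dependence of $\epsilon^{-1}$ is known when nonlinear block problems can be solved [BI06], [CGS25]; see [K26] for a recent overview. On the other side, Klein and Young [KY15] proved an $\epsilon^{-2}$ lower bound for a single block, in a range where the bound is below $\sqrt m$. See also [DK26] on the oracle complexity of packing programs.

Let $N_\sigma(k,m,\epsilon)$ be the optimal number of calls, as defined in Section 2. In both theorems below, $m\ge2$, $0<\epsilon\le1$ and $\alpha=1-1/\sigma$.

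**Theorem 1.1** *(i) For every $\sigma\ge1$, $N_\sigma=\tilde O(km^{2/3}+m^5)$.*

*(ii) If $\sigma>1$, $k\ge m$ and $\epsilon\le\alpha/(km^2)$, then $N_\sigma=\Omega(k(m/\ln k)^{2/3})$.*

**Theorem 1.2** *(i) For every $\sigma\ge1$, $N_\sigma=\tilde O(k+m/\epsilon)$.*

*(ii) If $\sigma>1$, $k\ge m$ and $\epsilon\ge m^{3/4}(\ln k)^{1/4}/k$, then $N_\sigma=\Omega(k+\alpha m/\epsilon)$.*

Thus, with many blocks, high accuracy takes about $m^{2/3}$ calls per block, where cutting-plane methods use about $m$. At moderate accuracy the correct dependence is $\epsilon^{-1}$.

Two restrictions apply. The algorithms may compute arbitrarily between calls. The lower bounds use approximate solvers whose answers depend on earlier calls, and so do not apply to exact shortest path computations.

## 2 Definitions

Let $Q_1,\dots,Q_k\subseteq R^m_+$ be nonempty, compact and convex. The problem is

$$\Lambda^*=\min\{\|x_1+\dots+x_k\|_\infty : x_j\in Q_j\}, \tag{1}$$

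and we assume $\Lambda^*>0$. For concurrent flow, $Q_j$ consists of the edge loads (flow over capacity) of the routings of demand $j$. The maximum throughput is then $1/\Lambda^*$.

Let $\Delta=\{y\in R^m_+:\sum_e y_e=1\}$. A *call* is a pair $(j,y)$ with $y\in\Delta$. A *$\sigma$-solver* is any rule that answers it with a *column* $x\in Q_j$ such that

$$y\cdot x\le\sigma\min_{x'\in Q_j}y\cdot x'. \tag{2}$$

The rule may depend on the instance and on all earlier calls. It does not see the algorithm's coin tosses.

A *decomposition algorithm* knows $k,m,\sigma,\epsilon$ and accesses the instance only through calls. For each $j$ it outputs a convex combination $x_j$ of the columns returned for block $j$. No other point is certain to lie in $Q_j$. It *succeeds* if $\|\sum_jx_j\|_\infty\le(1+\epsilon)\sigma\Lambda^*$.

We define $N_\sigma(k,m,\epsilon)$ as the least $N$ for which some randomized decomposition algorithm makes at most $N$ calls and succeeds with probability at least $1/2$, for every instance and every $\sigma$-solver.

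Write $L=\lceil C_0\ln(km/\epsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ within the proofs do not depend on $C_0$. We identify the affine hull of $\Delta$ isometrically with $R^{m-1}$, and scale volume so that $\Delta$ has volume 1. We write $\|z\|_M^2=z^TMz$ and $a_\pm=\max\{\pm a,0\}$.

## 3 The central idea

Begin by calling every block at the uniform prices. At any later time let

$$f_j(y)=\min\{y\cdot x: x\text{ returned for block }j\},\qquad F=\sum_jf_j,\qquad V=\max_\Delta F .$$

By the minimax theorem, $V$ is the least maximum load obtainable from the columns at hand. It never increases, and initially $V\le m\sigma\Lambda^*$.

We lower $V$ in *phases*. A phase has a parameter $\epsilon/4\le\eta\le1/2$. We rescale loads so that $V=1$ at its start. Its *goal* is $V\le1-\eta/100$, and it stops as soon as the goal is met. It is *valid* if $\sigma\Lambda^*\le1-\eta$.

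**Lemma 3.1** *Suppose a procedure makes at most $N$ calls per phase, and meets the goal of any valid phase with probability at least $1/2$. Then $N_\sigma\le k+L^2N$.*

*Proof.* Run $L$ phases for each of $\eta=1/2,1/4,\dots$, ending with the first $\eta\le\epsilon/2$. We want $(1-\eta)V\le\sigma\Lambda^*$ after the phases with parameter $\eta$. As long as this fails, the phases are valid.

For $\eta=1/2$, meeting $\lceil200\ln m\rceil$ goals suffices. For later $\eta$, meeting 200 goals suffices, because $(1-\eta)/(1-2\eta)\le1+2\eta$. By Chernoff's bound all these numbers are attained with probability at least $1/2$. At the end $V\le\sigma\Lambda^*/(1-\epsilon/2)\le(1+\epsilon)\sigma\Lambda^*$. ■

Fix a valid phase whose goal has not been met. Let $x^*$ solve (1), put $b_j=\sigma x_j^*$, and increase $b_1$ until $\sum_jb_j=(1-\eta)\mathbf 1$. The algorithm does not know the $b_j$. The only property of the solver that we use is that its answer $x$ to $(j,y)$ satisfies

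$$y\cdot x\le y\cdot b_j. \tag{3}$$

Define

$$K=\{y\in\Delta:F(y)\ge1-\eta/50\},\qquad h_j(y)=f_j(y)-y\cdot b_j,\qquad R(y)=\sum_jh_j(y)_+ .$$

The polytope $K$ shrinks as columns are added. On $K$,

$$R(y)\ge\sum_jh_j(y)\ge0.98\eta. \tag{4}$$

Since $F$ is concave and nonnegative, a maximizer $\bar y$ of $F$ satisfies

$$(1-\eta/100)\bar y+(\eta/100)\Delta\subseteq K. \tag{5}$$

By (3) and (4), at every $y\in K$ some block must return an improving column. The difficulty is to find that block.

Both algorithms keep a probability measure $\nu$ on $K$, with mean $c$. Let $x_j$ be a returned column attaining $f_j(c)$, and put $J_j=f_j(c)-\int f_j\,d\nu$. Then

$$J_j\ge0,\qquad\sum_jJ_j\le\eta/50. \tag{6}$$

Call block $j$ *violated* at $y$ if $h_j(y)>0$ and $h_j(y)\ge6J_j$. By (6), the other blocks contribute at most $0.12\eta$ to $R(y)$.

Call $y$ *central* if $|A(y)-A(c)|\le\frac12\int|A|\,d\nu$ for every affine function $A$. In that case

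$$A(y)\le\tfrac32\int A_+\,d\nu-\tfrac12\int A_-\,d\nu. \tag{7}$$

Applying (7) to the inequalities that define $K$ shows that $y\in K$. Applying it to a supporting affine function shows that

$$e(y)\le\tfrac32\int e\,d\nu\quad\text{for every convex piecewise linear }e\ge0. \tag{8}$$

Set $\beta=m/\eta$, and let $\kappa\ge1$ be such that

$$\int A^2d\nu\le\kappa\Big(\int|A|\,d\nu\Big)^2\quad\text{for all affine }A. \tag{9}$$

Suppose the call $(j,y)$ returns $x$, and let $g=f_j(y)-y\cdot x$, with $f_j$ taken before the call. The *credit* of the call is $\frac1{64}\min\{\beta g,1/\kappa\}$ if $g\ge6J_j$, and zero otherwise. By (3), $g\ge h_j(y)$, so a call to a violated block always earns credit.

**Lemma 3.2** *Suppose $y$ is central, and let $D(y')=(f_j(y')-y'\cdot x)_+$. Then $-\ln\int e^{-\beta D}d\nu$ is at least the credit of the call.*

*Proof.* We may assume $g>0$ and $g\ge6J_j$. Let $A(y')=y'\cdot(x_j-x)$ and $e(y')=y'\cdot x_j-f_j(y')$. Then $e\ge0$, $\int e\,d\nu=J_j$, $D\ge A_+-e$, and $A(y)\ge g$.

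Put $a=\int A_+d\nu$. By (7), $a\ge2g/3$ and $\int|A|\,d\nu\le4a$. Hence $B=\frac{2g}{3a}A_+$ is at most $A_+$, has mean $2g/3$, and by (9) has second moment at most $64\kappa g^2/9$.

Let $u=16\kappa g/3$. From $\min\{u,B\}\ge B-B^2/(4u)$ we get

$$\int\min\{u,D\}\,d\nu\ge g/3-J_j\ge g/6.$$

Finally,

$$-\ln\int e^{-\beta D}d\nu\ge\tfrac12\int\min\{1,\beta D\}\,d\nu\ge\tfrac g{12}\min\{\beta,1/u\},$$

which is at least the credit. ■

The total credit will be bounded by a potential with range $\tilde O(m)$. The two algorithms differ in how they search for violated blocks.

- Algorithm A samples blocks in proportion to their current cost. The violated blocks carry an $\Omega(\eta)$ share of that cost.
- Algorithm B uses a measure whose covariance ellipsoid, enlarged by $O(\sqrt m)$, contains $K$. In this norm the slopes of the $h_j$ total only $\tilde O(\sqrt m)$ times the violation. If the prices move a distance $r$ per sweep of the blocks, the potential is exhausted in $\tilde O(m/r^2)$ sweeps. If they move less, newly violated blocks must have large slopes, and these are all found in $\tilde O(r\sqrt m)$ sweeps. Taking $r=m^{1/6}$ gives $m^{2/3}$.

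## 4 The algorithms

### 4.1 Algorithm A and its analysis

**Algorithm A** (one phase)

**Step 1.** Let $\nu$ have density proportional to $e^{\beta F}$ on $K$, and let $c$ be its mean.

**Step 2.** Choose $j$ with probability $p_j=\frac1{2k}+\frac{f_j(c)}{2F(c)}$ and call $(j,c)$. Unless the goal is met, go to **Step 1**.

**End.**

**Lemma 4.1** *In a valid phase, Algorithm A makes $O(L(k+m/\eta))$ calls in expectation.*

*Proof.* The measure $\nu$ is log-concave, hence so is its image under an affine function. Borell's lemma [B74] implies that every real log-concave random variable $X$ satisfies $EX^2\le\kappa(E|X|)^2$ with an absolute constant $\kappa$. So (9) holds with this $\kappa$.

Let $\Phi=\ln\int_Ke^{\beta(F-1)}dy$. By (5), $-m/50-m\ln(100/\eta)\le\Phi\le0$ until the goal is met. The mean $c$ is central, so by Lemma 3.2 each call before the last lowers $\Phi$ by at least its credit. The total credit is therefore at most $mL$.

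Since $F(c)\le1$ and $h_j\le f_j$, we have $p_j\ge\max\{1/(2k),h_j(c)/2\}$. The violated blocks have $\sum h_j(c)\ge\eta/2$. Hence the conditional expected credit of each call is at least

$$\frac1{64}\sum_{j\text{ violated}}h_j(c)\min\Big\{\frac\beta{2k},\frac1{2\kappa}\Big\}=\Omega(\min\{m/k,\eta\}).$$

The lemma follows. ■

Stop the algorithm after twice the bound of Lemma 4.1. Markov's inequality and Lemma 3.1 then give Theorem 1.2(i).

### 4.2 Algorithm B

Call a positive semidefinite matrix $P$ *admissible* if, for some point $c_0$, we have $\|y-c_0\|_P^2\le m$ on $K$. It stays admissible as $K$ shrinks. For a measure $\nu$ on $K$ with bounded density, entropy $H(\nu)$ and covariance $\Sigma$, define

$$\Psi(\nu)=\beta\int(F-1)\,d\nu+H(\nu)+\ln\det\Sigma+\operatorname{tr}(P\Sigma). \tag{10}$$

Admissibility gives $\operatorname{tr}(P\Sigma)\le m$. The algorithm rests on the following theorem, which is proved in Section 4.4.

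**Theorem 4.2** *Suppose $P$ is admissible and the goal is not met. Then $\Psi$ has a maximizer $\nu$. Its value $\Phi$, mean $c$ and covariance $\Sigma$ satisfy:*

*(i) $\|y-c\|^2_{\Sigma^{-1}}\le8m$ on $K$, and $\max_K|A|\le9m\int|A|\,d\nu$ for affine $A$. In particular (9) holds with $\kappa=9m$.*

*(ii) $-mL/8\le\Phi\le m$.*

*(iii) Let primes denote a later time with the same $P$ and the goal still not met. Then*

$$\Phi-\Phi'\ge-\ln\int e^{-\beta(F-F')}d\nu+\|c'-c\|_P^2 .$$

We add dummy blocks $Q_j=\{0\}$, without changing $L$, until $k\ge m^{13/3}L^5$. Set

$$\kappa=9m,\qquad t=\frac1{L\sqrt m},\qquad\theta=\eta m^{-4/3},\qquad N=\lceil km^{2/3}L^4\rceil .$$

A *trial price* is $y=c+t\Sigma^{1/2}\xi$, where $\xi$ is a standard Gaussian vector conditioned on the event that $y$ is central and $\|y-c\|_P\le1$.

**Algorithm B** (one phase; it stops whenever the goal is met)

**Step 0.** Set $P=0$.

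**Step 1.** (Restart.) Compute $\nu$ from Theorem 4.2. Record the columns $x_j^0=x_j$, and reset $P\leftarrow\Sigma^{-1}/8$. Start an empty *list* of blocks. Draw $\tau^*$ uniformly from $\{1,\dots,N\}$.

**Step 2.** **For** $\tau=1,\dots,\tau^*-1$ **Do:**

> **(a)** Compute $\nu$ and draw a trial price $y_\tau$.
>
> **(b)** Call a uniformly random block $j$ at $y_\tau$, obtaining $x$. If the list is nonempty, also call a uniformly random listed block at $y_\tau$.
>
> **(c)** If $y_\tau\cdot(x_j^0-x)\ge\theta$, put $j$ on the list.

**Step 3.** If **Step 1** has been executed $L$ times, stop. Otherwise go to **Step 1**.

**End.**

The matrix chosen in Step 1 is admissible by Theorem 4.2(i). One execution of Steps 1 and 2 is called an *epoch*.

### 4.3 Analysis of Algorithm B

For the current $\nu$, let $A_j(y)=y\cdot(x_j-b_j)$, and let $s_j$ be the standard deviation of $A_j$ under $\nu$. Define the *scale*

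$$G=\max\Big\{\frac\eta2,\ \frac t{60}\sum_js_j\Big\}.$$

We have $\sum_j\int|A_j|\,d\nu\le F(c)+1\le2$. So (9) gives $\sum_js_j\le6\sqrt m$, and

$$\eta/2\le G\le1. \tag{11}$$

We will show that an epoch is very likely either to meet the goal or to halve the scale.

**Lemma 4.3** *The conditioning event for a trial price has probability at least $0.9$. A trial price satisfies $R(y)\ge G$ with probability at least $0.8$.*

*Proof.* First let $\xi$ be unconditioned. For $y'\in K$ put $Z(y')=t\,\xi\cdot\Sigma^{-1/2}(y'-c)$. By Theorem 4.2(i), this is a centered Gaussian of variance at most $8/L^2$. For affine $A$ we have $A(y)-A(c)=\int AZ\,d\nu$. Hence

$$|A(y)-A(c)|\le\Big(\frac14+9m\int(|Z|-\tfrac14)_+\,d\nu\Big)\int|A|\,d\nu .$$

The inner integral has expectation $e^{-\Omega(L^2)}$. Also $E\|y-c\|_P^2=t^2\operatorname{tr}(P\Sigma)\le L^{-2}$. Markov's inequality gives the first claim.

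Before conditioning, $A_j(y)$ is Gaussian with standard deviation $ts_j$. So $|A_j(y)|<ts_j/10$ has probability at most $0.08$, and at most $0.09$ after conditioning. By Markov's inequality, with probability at least $0.8$ the blocks for which this happens carry at most half of $\sum_js_j$. Then

$$\sum_j|A_j(y)|\ge\frac t{20}\sum_js_j .$$

On the other hand, $A_j-h_j$ is convex and nonnegative with mean $J_j$. Thus $\sum_jA_j(y)>0$ by (4), and (8) and (6) give

$$\sum_j|A_j(y)|\le2\sum_jA_j(y)_+\le2R(y)+3\sum_jJ_j\le3R(y).$$

Together with (4), this proves the second claim. ■

Now fix an epoch and condition on its start. Let $A_j^0$, $s_j^0$, $G_0$ and $\Sigma_0$ refer to the measure computed in Step 1. Throughout the epoch,

$$h_j\le A_j^0,\qquad|A_j^0(y)-A_j^0(y')|\le\sqrt8\,s_j^0\|y-y'\|_P,\qquad\sum_js_j^0\le60L\sqrt m\,G_0. \tag{12}$$

For the analysis, let Step 2 run for $N$ iterations or until the goal is met. This extended run is independent of $\tau^*$.

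We measure both credits of an iteration against the state at its beginning. By Lemma 3.2 and Theorem 4.2(iii), $\Phi$ falls by at least the larger of the two, unless the goal is met. By Theorem 4.2(ii), the total credit and the total decrease of $\Phi$ are each at most $mL$.

**Lemma 4.4** *The expected final size of the list is $O(m^{7/3}N/k)$.*

*Proof.* In a given iteration let $e_j(y)=y\cdot x_j^0-f_j(y)\ge0$ and $E_j=\int e_j\,d\nu$. Note that $E_j\ge J_j$.

Consider the affine function $\sum_jy\cdot x_j^0-(1-\eta/50)$. At the restart it is nonnegative on $K$ and has mean at most $\eta/50$. By Theorem 4.2(i) it is at most $m\eta$ on that set. On every later $K$ it dominates $\sum_je_j$. Therefore $\sum_jE_j\le m\eta$.

It follows that in each iteration at most $12m^{7/3}$ blocks have $E_j\ge\theta/12$. The uniform draw picks such a block at most $12m^{7/3}N/k$ times in expectation.

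Suppose instead that $j$ is listed while $E_j<\theta/12$. By (8), its call has

$$g\ge\theta-e_j(y_\tau)\ge\theta/2\ge6J_j.$$

Since $\beta\theta/2\ge1/\kappa$, the call earns credit $1/(64\kappa)$. This happens $O(m^2L)$ times, which is within the stated bound. ■

**Lemma 4.5** *The expected number of iterations with $R(y_\tau)\ge G_0/2$ is $O(N/L^2)$.*

*Proof.* Call a violated block *heavy* if $h_j(y_\tau)\ge2\theta$, and *light* otherwise. We distinguish four types of iteration. Each type is determined before the blocks of that iteration are drawn.

*Type 1: the light blocks have $\sum h_j(y_\tau)\ge\eta/4$.* A call to a light block earns credit at least $h_j(y_\tau)/(128\theta\kappa)$. So the expected credit is $\Omega(\eta/(\theta mk))=\Omega(m^{1/3}/k)$. The expected number of these iterations is $O(km^{2/3}L)$.

*Type 2: some listed block is heavy.* Let $\ell=L^2m^{7/3}N/k$. By Lemma 4.4, the list ever exceeds size $\ell$ with probability $O(L^{-2})$. This accounts for $O(N/L^2)$ iterations in expectation.

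While the list has size at most $\ell$, an iteration of this type has expected credit $\Omega(1/(m\ell))$. The expected number of such iterations is $O(m^2L\ell)$. This is $O(N/L^2)$ because $k\ge m^{13/3}L^5$.

*Type 3: either $\tau\le kL$, or during the previous $kL$ iterations the uniform draw missed some block or $\Phi$ fell by more than $m^{1/3}$.* Each decrease of $\Phi$ lies in at most $kL$ such windows. So the expected number of these iterations is at most

$$kL+Nke^{-L}+kL\cdot mL/m^{1/3}=O(km^{2/3}L^2).$$

*Type 4: $R(y_\tau)\ge G_0/2$ and none of the above holds.* Let $U$ be the set of heavy blocks. None is listed, and by (4),

$$\sum_{j\in U}h_j(y_\tau)\ge R(y_\tau)-0.12\eta-\eta/4\ge R(y_\tau)/2\ge G_0/4. \tag{13}$$

Each $j\in U$ was drawn in some iteration $\tau'$ among the previous $kL$, and was not listed then. By (3), $A_j^0(y_{\tau'})<\theta$. But $A_j^0(y_\tau)\ge h_j(y_\tau)\ge2\theta$.

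By Theorem 4.2(iii), the means at times $\tau'$ and $\tau$ are within $P$-distance $m^{1/6}$. Hence $\|y_\tau-y_{\tau'}\|_P\le m^{1/6}+2\le3m^{1/6}$. Now (12) gives

$$h_j(y_\tau)\le2\big(A_j^0(y_\tau)-A_j^0(y_{\tau'})\big)\le18m^{1/6}s_j^0 .$$

With (13), this shows $\sum_{j\in U}s_j^0\ge G_0/(72m^{1/6})$.

If the uniform draw picks a block of $U$, then (3) shows that it becomes listed. So the sum of $s_j^0$ over the list grows by at least $G_0/(72km^{1/6})$ in expectation. By (12) this sum never exceeds $60L\sqrt m\,G_0$. The expected number of iterations of Type 4 is therefore $O(km^{2/3}L)$.

All four bounds are $O(N/L^2)$. ■

**Corollary 4.6** *Algorithm B meets the goal of a valid phase with probability at least $1/2$.*

*Proof.* Let $G_\tau$ be the scale at the beginning of iteration $\tau$. By Lemmas 4.3 and 4.5, the expected number of iterations with $G_\tau\ge G_0/2$ is $O(N/L^2)$.

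The next epoch starts with scale $G_{\tau^*}$. So an epoch neither meets the goal nor halves the scale with probability $O(L^{-2})$. The probability that this happens in any of the $L$ epochs is at most $1/2$. By (11), the scale cannot be halved $L$ times. ■

Algorithm B makes at most $2LN$ calls. In terms of the original $k$, this is $\tilde O(km^{2/3}+m^5)$. Lemma 3.1 now gives Theorem 1.1(i).

### 4.4 Proof of Theorem 4.2

For a point $a$ and a positive definite matrix $S$, consider

$$\varphi(a,S)=\ln\int_K\exp\big(\beta(F(y)-1)+\|y-a\|^2_{S+P}\big)\,dy-\ln\det S .$$

Let $c_K$ and $\Sigma_K$ be the mean and covariance of the uniform measure on $K$. By (5), $\Sigma_K$ is positive definite. Jensen's inequality gives

$$\varphi(a,S)\ge\text{const}+\operatorname{tr}(S\Sigma_K)+\|a-c_K\|_S^2-\ln\det S .$$

So $\varphi$ has compact sublevel sets and attains its minimum.

At a minimizer, let $Z$ be the integral and let $\nu$ be the measure whose density is the integrand divided by $Z$. Setting the derivatives to zero gives $c=a$ and $\Sigma=S^{-1}$. Write $M=S+P$.

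Let $\nu'$ be any measure on $K$ with bounded density, mean $c'$ and covariance $\Sigma'$. Expanding the relative entropy $KL(\nu'\|\nu)$ yields

$$\Psi(\nu')=\ln Z-KL(\nu'\|\nu)-\|c'-c\|_M^2+\big[\ln\det\Sigma'-\operatorname{tr}(S\Sigma')\big].$$

The bracket is maximized at $\Sigma'=S^{-1}$. Hence

$$\Psi(\nu)-\Psi(\nu')\ge KL(\nu'\|\nu)+\|c'-c\|_P^2, \tag{14}$$

and $\nu$ is a maximizer.

For (iii), let $\nu'$ be the later maximizer. Then $\Phi'=\Psi(\nu')-\beta\int(F-F')\,d\nu'$. Combine this with (14) and with Jensen's inequality in the form

$$KL(\nu'\|\nu)+\beta\int(F-F')\,d\nu'\ge-\ln\int e^{-\beta(F-F')}d\nu .$$

For (ii), the first three terms of (10) are nonpositive, so $\Phi\le m$. The uniform measure on the simplex in (5) has covariance $(\eta/100)^2I/(m(m+1))$. Evaluating $\Psi$ there gives $\Phi\ge-O(m\ln(m/\eta))\ge-mL/8$.

For (i), let $r$ be the maximum of $\|y-c\|_M$ on $K$, attained at $y_1$. On the set $\frac78y_1+\frac18K\subseteq K$ we have $\|y-c\|_M\ge3r/4$. Therefore

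$$\ln Z\ge\ln\operatorname{vol}K-m\ln8-m/50+9r^2/16 .$$

On the other hand,

$$\ln Z=H(\nu)+\beta\int(F-1)\,d\nu+\operatorname{tr}(M\Sigma)\le\ln\operatorname{vol}K+2m .$$

Thus $r^2\le8m$, and the first claim follows since $M\succeq\Sigma^{-1}$. For the second, note that for affine $A$ and $y\in K$,

$$A(y)=\int A(y')\big(1+(y-c)^T\Sigma^{-1}(y'-c)\big)\,d\nu(y').$$

The factor in parentheses has absolute value at most $1+8m\le9m$. ■

## 5 The lower bounds

Throughout this section $\sigma>1$ and $k\ge m$. We construct random instances, with solvers, on which every deterministic algorithm with too few calls succeeds with probability below $1/2$. Averaging over coin tosses extends this to randomized algorithms.

We may use fewer than $m$ resources, giving the others zero load. Also $N_\sigma\ge k$, since every block must be called.

### 5.1 Two lemmas

In this section the $b_j$ and the answers are written as deviations from a uniform column. Put $x(a)=(\mathbf1+\alpha a)/k$.

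**Lemma 5.1** *Let $b_1,\dots,b_k\in[-1,m]^m$ have sum $-\gamma k\mathbf1$, where $\gamma>0$. There is an instance for which answering $(j,y)$ with $x(a)$ is permitted for a $\sigma$-solver whenever*

$$a\in[-1,m]^m,\qquad y\cdot a\le\min\{0,\ y\cdot b_j\}. \tag{15}$$

*Suppose $\epsilon\le\alpha\gamma/2$. Then an algorithm fails on this instance if some $y^*\ge0$ with coordinate sum $m$ satisfies*

$$\sum_j\min\{y^*\cdot a: x(a)\text{ returned for }j\}\ge-\gamma km/2. \tag{16}$$

*Proof.* Let $Q_j$ be the convex hull of $x(b_j)/\sigma$ and the box $\{x(a):a\in[-1,m]^m\}$. The least point of the box is $x(-\mathbf1)=x(0)/\sigma$. So (15) implies (2).

The points $x(b_j)/\sigma$ show that $\sigma\Lambda^*\le1-\alpha\gamma$. Under (16), the $y^*$-weighted average load of any output is at least $1-\alpha\gamma/2$. This exceeds $(1+\epsilon)(1-\alpha\gamma)$. ■

Both constructions have at most $k/2$ *hidden vectors*. A uniformly random injection assigns them to blocks, as their $b_j$. The other blocks have $b_j=0$.

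On a call $(j,y)$, the solver forms a *decoy* vector and *tests* some unreleased hidden vectors. A tested vector is *found* if it belongs to $j$. It is then *released*, possibly along with others. The answer is the cheapest among $0$, the decoy, and $b_j$ if that has been released. Thus the location of an unreleased vector affects the run only through its tests.

**Lemma 5.2** *Fix a hidden vector. Count its tests up to some stopping time of the run, and let $X$ be their number. The probability that a counted test finds it is at most $4E[X]/k$.*

*Proof.* Condition on all randomness except the location of this vector. The location is uniform over $k'\ge k/2$ blocks. Until the vector is released, the run agrees with the one in which all its tests fail.

Suppose that in that run the counted tests cover $r$ of the $k'$ blocks. The probability in question is $r/k'$. The $i$-th of these blocks is reached with probability $1-(i-1)/k'$. Summing over $i$ gives $E[X]\ge r/2$. ■

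### 5.2 Proof of Theorem 1.1(ii)

We hide one long chain. Assume $m=2n$, and let

$$T=\lfloor(n/(100\ln k))^{2/3}\rfloor .$$

If $T=0$, the bound $N_\sigma\ge k$ suffices. Otherwise consider an algorithm with at most $kT/40$ calls.

For $g\in R^n$ and $\mu\in R$ write $a(g,\mu)=\frac13\big((g,-g)+\frac\mu n\mathbf1\big)$. Rescale a price vector $y=(y',y'')$ to have sum $m$, and put $z=(y'-y'')/2$. Then

$$y\cdot a(g,\mu)=\tfrac23(z\cdot g+\mu).$$

Let $v_1,\dots,v_T$ be a uniformly random orthonormal system in $R^n$, and let $v_0=v_{T+1}=0$. Put $\rho=T^{-1/2}$ and $\delta=\rho/(2T)$. The hidden vectors are

$$a(v_i-v_{i-1},\mu_i),\quad1\le i\le T+1,\qquad\mu_1=-\rho,\quad\mu_i=\delta\ \ (i\ge2).$$

Their sum is $-\frac\rho{6n}\mathbf1$. So $\gamma=\rho/(6nk)$, and the hypothesis on $\epsilon$ gives $\epsilon\le\alpha\gamma/2$.

Let $z^*=\rho\sum_iv_i$, which is a unit vector, and let $y^*=(\mathbf1+z^*,\mathbf1-z^*)$. Every hidden vector except the last has nonnegative cost at $y^*$.

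The vectors are released in order. When $r$ of them have been released, only vector $r+1$, if it exists, is tested. Let $z^\perp$ be the component of $z$ orthogonal to $v_1,\dots,v_r$. Let $u=z^\perp/\|z^\perp\|$, or $u=0$ if $z^\perp=0$. The decoy is $a(-\lambda u,\delta)$, where $\lambda=T^{-3/4}$.

Say the call is *good* if $|u\cdot z^*|\le\lambda/2$ and $|u\cdot v_i|\le\lambda/2$ for all $i>r$. In a good call, every $i\ge r+2$ satisfies

$$z\cdot(v_i-v_{i-1})\ge-\lambda\|z^\perp\|=z\cdot(-\lambda u).$$

So no untested, unreleased vector is cheaper than the decoy, and (15) holds. The decoy also has nonnegative cost at $y^*$, because $\delta=\lambda^2/2$.

Given the history, the remaining $v_i$ form a uniformly random orthonormal system in a subspace of dimension at least $n/2$, which contains $u$. A coordinate of a random unit vector in $R^p$ exceeds $s$ in absolute value with probability at most $2e^{-ps^2/2}$. Apply this to each remaining $v_i$ and to their normalized sum. A call fails to be good with probability at most

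$$2(T+1)e^{-n\lambda^2/16}\le2(T+1)k^{-6}.$$

So all calls are good with probability at least $0.9$.

Each call makes at most one test. By Lemma 5.2, the expected number of vectors found is at most $T/10$. The last vector is therefore released with probability at most $0.1$.

With probability at least $0.8$, then, every answer satisfies (15) and has nonnegative cost at $y^*$. To obtain a true $\sigma$-solver, answer $b_j$ whenever the rule above would violate (15). This changes none of these runs, and on each of them the algorithm fails by Lemma 5.1. Hence $N_\sigma>kT/40$. ■

### 5.3 Proof of Theorem 1.2(ii)

Here we hide many short chains. Let

$$T=\Big\lfloor\frac{\alpha m}{64\epsilon k}\Big\rfloor .$$

If $T=0$, the bound $N_\sigma\ge k$ suffices. Otherwise put

$$q=\lfloor m/(8T)\rfloor,\qquad s=\lceil50T^2\ln(kT)\rceil .$$

The hypothesis on $\epsilon$ gives $T\le(m/\ln k)^{1/4}/64$. Consequently $q\ge m/(16T)$ and $sT\le q$. Consider an algorithm with $N\le kT/1000$ calls.

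*The instance.* We use $m'=4qT$ resources, and apply Lemma 5.1 with $m'$ in place of $m$. The resources are grouped in fixed pairs indexed by $(i,r)$, where $1\le i\le2q$ and $1\le r\le T$. In each pair an independent fair coin names one resource $u_{i,r}$ and the other $v_{i,r}$. We use the same symbols for the corresponding unit vectors, and set $v_{i,0}=0$.

With $w=1+1/(4T)$, define the *links* $p_{i,r}$ and the *closing links* $\bar p_l$ by

$$p_{i,r}=\frac w2(v_{i,r-1}+u_{i,r}),\qquad\bar p_l=\frac w2(v_{2l-1,T}+v_{2l,T})\quad(1\le l\le q).$$

*Chain* $l$ consists of rows $2l-1$ and $2l$ together with $\bar p_l$.

Each link $p$, closing or not, gives a hidden vector $m'p-\mathbf1$. There are $q(2T+1)\le k/2$ of them. The links sum to $\frac w2\mathbf1$, so the hidden vectors sum to $-\frac q2\mathbf1$. Thus $\gamma=q/(2k)$, and $\epsilon\le\alpha\gamma/2$ by the choice of $T$.

Let $y^*$ equal 2 on every $u_{i,r}$ and 0 on every $v_{i,r}$. At $y^*$, the hidden vector of a closing link costs $-m'$. All other hidden vectors have nonnegative cost.

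*The solver.* Row $i$ has a counter $r_i$, initially 0. Its first $r_i$ links are released and its first $r_i$ pairs are *exposed*. Its *frontier* link is $p_{i,r_i+1}$, or its closing link if $r_i=T$. A call is handled as follows.

1. Let $S$ consist of the $s$ cheapest resources in unexposed pairs, with ties broken by a fixed order. The decoy is $m'p_S-\mathbf1$, where $p_S$ equals $w/s$ on $S$ and zero elsewhere. If fewer than $s$ such resources remain, let $S$ contain them all and use no decoy.
2. Test every unreleased frontier link. Also test every other unreleased link that involves a pair meeting $S$. Call the latter *side tests*.
3. If a frontier link $p_{i,r_i+1}$ is found, increase $r_i$. If a closing link is found, or a side test succeeds, that chain is *spent*: all its links are released and all its pairs are exposed.

A call makes at most $2q$ frontier tests and $2s$ side tests. A link that is neither released nor tested uses two unexposed resources outside $S$. It therefore costs at least as much as $p_S$. Hence (15) always holds.

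*The decoys.* The tests and answers do not depend on the coins of unexposed pairs. When $S$ is chosen, $y^*\cdot p_S=w(1+Y/s)$, where $Y$ is a sum of at most $s$ independent signs. If $Y\ge-s/(5T)$, then $y^*\cdot p_S\ge1$ and the decoy has nonnegative cost at $y^*$.

By Hoeffding's inequality, this fails in some call with probability at most $Ne^{-s/(50T^2)}\le0.001$.

*The spent chains.* The side tests of a link all precede its frontier tests. So Lemma 5.2 applies to the side tests alone, and also to all tests. A chain can be spent only through a successful side test or after at least $T$ of its links are found. The expected number of spent chains is thus at most

$$\frac4k\,2sN+\frac1T\cdot\frac4k(2q+2s)N\le0.016\,sT+0.008\,q\le0.024\,q .$$

With probability at least $0.9$, at most $q/4$ chains are spent.

A closing link is returned only for its own block, and only if its chain is spent. So with probability at least $0.89$, the left side of (16) is at least $-m'q/4=-\gamma km'/2$, and the algorithm fails. Therefore

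$$N_\sigma\ge\max\{k,\ kT/1000\}=\Omega(k+\alpha m/\epsilon).\quad ■$$

## 6 Comments

(i) Theorem 1.2(i) solves the maximum concurrent flow problem with $\tilde O(k+m/\epsilon)$ shortest path calls, independently of the width. This is the behavior sought in [BR00], although Algorithm A is not a flow deviation method.

(ii) A typical Lagrangian analysis uses the solver only to compare its answer with one fixed solution, as in (3). Inequality (29) of [BR00] is an example. Section 5 bounds what any randomized algorithm can obtain from that comparison alone, however much it remembers and computes.

(iii) Querying at the mean of a log-concave measure goes back to the center of gravity method [L65]. Exponential densities are used in convex optimization in [KV06]. Theorem 4.2(i) is an entropy-regularized form of the Kiefer–Wolfowitz theorem on $D$-optimal designs [KW60]. Keeping a list of past violators is an idea of Clarkson [C95].

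(iv) The random chain of Section 5.2 descends from Nemirovski [N94]. The decoy plays the role of the wall function of [BJLLS19], where a lower bound of about $\sqrt m$ parallel rounds is proved for a fixed convex function. Our decoy depends on what has been released, which allows a chain of length about $m^{2/3}$. Placing the links of a chain in random components is used in [CJJS21], for minimizing a maximum of convex functions.

## 7 Outlook

Several questions remain open here. We have not determined $N_\sigma$ between the two accuracy regimes, and we have not tried to minimize the additive term $m^5$. We do not know whether the measure in Theorem 4.2 can be replaced by one computable in polynomial time. Finally, both lower bounds use the solver's freedom to adapt its answers. Exact solvers may admit fewer calls, but an algorithm that beats our bounds in these regimes would have to use more about the solver than (3).
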